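# Co-opetition Equilibrium in Polymatrix Team Games with Identical Utilities: UEOPL-Hardness under Quasi-Polynomial Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a co-opetition equilibrium (CoE), a team follows a private mediator and its opponent acts independently of that mediator. For zero-sum games with identical team utilities, Zhang computes a CoE by a linear program that is exponentially large in the number of teammates. Correlated equilibria can be computed without this blow-up. We show that CoEs cannot, unless every problem in the class UEOPL has a quasi-polynomial-time algorithm. We consider explicit zero-sum polymatrix games with identical utilities within each team. Under quasi-polynomial-time reductions, it is UEOPL-hard to find (i) an exact or exponentially accurate CoE against a single adversary, and (ii) a CoE of inverse-polynomial accuracy between two teams. With extensive-form correlated equilibrium constraints, the results extend to extensive-form games with three and four players, respectively. The proof uses a low-degree test to make a mediated group of players act as one player with exponentially many actions.

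**Keywords:** Co-opetition; Adversarial team games; Correlated equilibrium; UEOPL

## 1 Introduction

Agencies that guard a port can take their patrol assignments from a common dispatcher. The smuggler they face takes no instructions from it. This is an adversarial team game [23], and Zhang [24] proposed the *co-opetition equilibrium* (CoE) for it: the team plays a correlated equilibrium (CE) given the adversary's strategy, and the adversary best-responds. Equivalently, a CoE is a CE in which the two sides are independent.

Zhang proves that finding a CoE is PPAD-hard when teammates have different utilities. For zero-sum games with *consistent constraints*, which include identical utilities, the same paper gives a linear program. It asks for algorithms that scale, and for extensions to several teams and to extensive-form games.

The linear program has one variable for each joint action of the team. In polymatrix games it is NP-hard to solve, since it computes a correlated team-maxmin equilibrium (CTME) [8] and so contains Max-Cut. Nash equilibria (NEs) are also hard to compute [3, 7, 11]. A CoE asks for less than either, and an exact CE of a polymatrix game can be found in polynomial time [18, 19]. CoE is therefore the natural candidate for a tractable solution concept for large teams that does not ask the opponent to obey the mediator. We show that it is hard as well, even when teammates agree completely.

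**Contributions.** All hardness results below are for zero-sum games with identical utilities within each team, under quasi-polynomial-time reductions.

1. Against a single adversary, finding an exact or exponentially accurate CoE of a polymatrix game is UEOPL-hard (Theorem 1).
2. Between two teams, it is UEOPL-hard already at inverse-polynomial accuracy (Theorem 2).
3. Both results hold in extensive-form games with at most two players per team, under extensive-form CE constraints (Corollary 1).

| The opponent | Exact | Inverse-polynomial accuracy |
|---|---|---|
| shares the mediator (CE) | polynomial time [18, 19] | polynomial time |
| is one independent player | **UEOPL-hard** | polynomial time [2] |
| is an independent team | **UEOPL-hard** | **UEOPL-hard** |

*Table 1: Zero-sum polymatrix games with identical team utilities. Bold entries are proved here, under quasi-polynomial-time reductions.*

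The class UEOPL [16] contains the P-matrix linear complementarity problem. It also contains the verifiable-line instances used to derive equilibrium hardness from cryptography [12].

## 2 Preliminaries

In a *two-team polymatrix game* $G$, the players are split into Team 1 and Team 2. A function $u$ is given as a sum of explicitly tabulated rational terms, each involving at most two players. Members of Team 1 have utility $u$ and members of Team 2 have utility $-u$. After division by the team sizes, the game is zero-sum and has consistent constraints. If Team 2 has one member, $G$ is an *adversarial team game*.

We write $|G|$ for the description length. A team *earns* a term if the term is added to its utility and subtracted from the other team's. The *magnitude* of a term is its largest absolute value.

**Definition 1.** Let $\mu_k$ be a distribution over the joint actions of Team $k$. The pair $(\mu_1,\mu_2)$ is an **$\epsilon$-CoE** if, under $\mu_1\otimes\mu_2$, no player gains more than $\epsilon$ by applying a possibly randomized map to its recommended action.

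For one adversary and $\epsilon=0$, this is the CoE of [24]. Distributions are output as lists of joint actions with probabilities. Only pairwise marginals enter the constraints, so Carathéodory's theorem converts a mixture of product distributions into such a list.

**UEOPL** is defined by the following problem [16]. We are given circuits $S,P:\{0,1\}^k\to\{0,1\}^k$ and $V:\{0,1\}^k\to\{0,\dots,2^d-1\}$ with $P(0)=0\ne S(0)$ and $V(0)=0$. We must find one of the following:

1. $x$ with $P(S(x))\ne x$;
2. $x\ne S(x)$ with $P(S(x))=x$ and $V(S(x))\le V(x)$;
3. $x\ne0$ with $S(P(x))\ne x$;
4. $x\ne y$, neither fixed by $S$, with $V(x)=V(y)$ or $V(x)<V(y)<V(S(x))$.

We use one result from the theory of probabilistically checkable proofs.

**Low-degree test** ([6], in the form of [17, Theorem 1.5]). *There is a constant $c_0>0$ with the following property. Let $\mathbb F$ be a finite field and $\zeta>(D/|\mathbb F|)^{c_0}$. Assign a polynomial of degree at most $D$ to each line of $\mathbb F^m$. Suppose that $f:\mathbb F^m\to\mathbb F$ agrees with this table, at a random point of a random line, with probability at least $2\zeta$. Then $f$ agrees with some polynomial of degree at most $D$ on at least a $\zeta$ fraction of $\mathbb F^m$.*

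## 3 Encoding a Line

### 3.1 Indexed Lines

An *indexed line* of size $n$ has a set of *valid pairs* $(t,x)$, with *index* $0\le t<2^d$ and $d\le n$. It has a valid start pair of index $0$. A successor map sends each valid pair of index $t<2^d-1$ to a valid pair of index $t+1$. Validity and successors are computed by circuits of size at most $n$ and depth $\operatorname{polylog}n$. A *solution* is a valid pair of index $2^d-1$, or two distinct valid pairs with the same index.

**Lemma 1.** *Solving an indexed line is UEOPL-hard.*

*Proof.* Call $x$ *terminal* if it is a solution of type 1 or 2. Declare $(t,x)$ valid if $x$ is terminal or $V(x)\le t<V(S(x))$. Then $(0,0)$ is valid.

The successor of $(t,x)$ is $(t+1,x)$ if that pair is valid, and otherwise $(t+1,y)$ with $y=S(x)$. In the second case $V(y)=t+1$ and $P(y)=x\ne y$. If $y$ is not terminal, then $P(S(y))=y$, so $S(y)\ne y$ and $V(S(y))>t+1$. Hence successors are valid. A valid pair of the last index is terminal. Two nonterminal pairs with the same index give a solution of type 4.

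To reduce the depth, consider the circuit that computes the successor and then checks its validity. Let $J$ be a power of two exceeding its size. Replace each valid $(t,x)$ by $J$ pairs, with indices $tJ+k$ for $0\le k<J$. Each records $x$, all gate values of the validity check of $(t,x)$, and the first $k$ gate values of that circuit. The record is determined by $(t,x,k)$, so solutions map back to solutions. Validity is now a conjunction of local checks, and a successor step evaluates one gate or copies values. ∎

Fix an indexed line with $n$ large, and put
$$B=2000n,\qquad K=B^6,\qquad \eta=K^{-1/2},\qquad \delta=K^{-20}.$$
*Quasi-polynomial* means at most $2^{\operatorname{polylog}n}$.

### 3.2 Codewords and Tests

**Lemma 2.** *In quasi-polynomial time one can construct:*

- *a prime field $\mathbb F$ of size $\operatorname{poly}(n)$, a set of points $I=\mathbb F^m$ with $m=O(\log n)$, and an alphabet $\Sigma=\mathbb F^{m+3}$;*
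- *a set $\Omega$ and a family of tests $\tau:\Omega\to I$, each with a set of labels in $\Sigma^\Omega$.*

*Each valid pair has its own codeword $c\in\Sigma^I$, and $c|_\tau:=c\circ\tau$ is a label of every test $\tau$. For uniform $\tau$ and $\omega$, the following hold.*

**(C1)** *For fixed $\omega$, the point $\tau(\omega)$ is uniform. For $g:I\to\mathbb R$, the variance of $\mathbb E_\omega g(\tau(\omega))$ is at most $\mathbb E g^2/|\mathbb F|\le\delta^2\,\mathbb E g^2$.*

**(C2)** *Distinct labels of a test agree on at most a $\delta$ fraction of $\Omega$.*

**(C3)** *One coordinate $\operatorname{nm}(a)$ of a symbol $a$ is its name. If $c$ has index $t=\sum_{j=1}^d t[j]2^{d-j}$, its names form the function $N_t=\sum_jt[j]\Delta_j$. Every nontrivial linear combination of the fixed functions $\Delta_j:I\to\mathbb F$ vanishes on at most a $\delta$ fraction of $I$.*

**(C4)** *Every word $\pi\in\Sigma^I$ has a list $\Lambda(\pi)$ of at most $10/\delta$ codewords, each agreeing with $\pi$ on at least a $\delta/10$ fraction of $I$, such that every choice of labels $(b_\tau)$ satisfies*
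$$\Pr\big[\,b_\tau(\omega)=\pi_{\tau(\omega)}\ \text{ and }\ b_\tau\ne c|_\tau\text{ for all }c\in\Lambda(\pi)\,\big]\le\delta .$$

*Proof.* We take $|\mathbb F|$ to be a sufficiently large polynomial in $n$.

**Codewords.** Write validity as a 3-CNF with one variable per input and gate, forcing unused variables to zero. Its satisfying assignments correspond bijectively to valid pairs. Address the variables by $\{0,1\}^r$, so that addresses starting with $0$ hold the bits of $t$ or are unused. Add the clause $v\vee\neg v\vee\neg v$ for every variable $v$.

Let $m=3r+3$ and $D=2m$. Write $\xi\in\mathbb F^m$ as $(\xi^1,\xi^2,\xi^3,\sigma_1,\sigma_2,\sigma_3)$ with $\xi^k\in\mathbb F^r$. Let $\chi$ be the multilinear extension of the indicator that "variable $\xi^k$ equals $\sigma_k$ for some $k$" is a clause. Put $\mathcal L_kg=(1-\xi_k)g|_{\xi_k=0}+\xi_kg|_{\xi_k=1}$.

A codeword is a tuple $(f,N,g_0,\dots,g_m)$ of polynomials of degree at most $D$ satisfying
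$$f(\xi)=f(\xi^1,0),\qquad f=\mathcal L_kf\ \ (k\le r),\qquad N=f|_{\xi_1=0},$$
$$g_0(\xi)=\chi(\xi)\prod_{k=1}^3\big(f(\xi^k,0)-\sigma_k\big),\qquad g_k=\mathcal L_kg_{k-1}\ \ (1\le k\le m),\qquad g_m=0 .$$
Thus $f$ is the multilinear extension of an assignment, and it determines the other components. The last identity says that $g_0$ vanishes on $\{0,1\}^m$, which means that the assignment is Boolean and satisfying. So codewords correspond bijectively to valid pairs. Taking $N$ as the name gives (C3), by the Schwartz–Zippel lemma.

**Tests.** The identities at $\xi$ refer to $\kappa=2m+4$ points. Let $C_\xi$ be the curve of degree less than $\kappa$ that visits them at $\lambda=1,\dots,\kappa$. For each $(\xi,z,z')\in I^3$ there is a test
$$\tau(\lambda,s)=C_\xi(\lambda)+(z+sz')\prod_{k=1}^{\kappa}(\lambda-k),\qquad \Omega=(\mathbb F\setminus\{1,\dots,\kappa\})\times\mathbb F .$$
A label is a tuple of $m+3$ polynomials, of degree at most $\kappa D$ in $\lambda$ and $D$ in $s$, whose values at $(1,0),\dots,(\kappa,0)$ satisfy the identities at $\xi$. Two points with different $s$ are uniform and independent, which gives (C1). The degree bounds give (C2).

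**Proof of (C4).** Let $\zeta=\delta/(30(m+3))$, and fix one coordinate of $\pi$. List the polynomials of degree at most $D$ that agree with it on at least a $\zeta/2$ fraction of the points. By inclusion–exclusion there are at most $4/\zeta$. Call a point *explained* if this coordinate agrees there with a listed polynomial.

Resample the coordinate uniformly at all explained points. There are at most $|\mathbb F|^{8^m}$ polynomials of degree at most $D$. By Hoeffding's inequality, each now has agreement at least $\zeta$ with probability at most $\exp(-\zeta^2|\mathbb F|^m/8)$. So for some outcome none does.

For fixed $\lambda$, the map $s\mapsto\tau(\lambda,s)$ is a uniform line, unless $z'=0$. The labels therefore define a randomized table of line polynomials. By the low-degree test, agreement at an unexplained point has probability at most $2\zeta+|\mathbb F|^{-m}$. A label coordinate that is not the restriction of a listed polynomial meets the listed polynomials on at most a $\zeta/2$ fraction of $\Omega$.

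Sum over the coordinates. Except with probability $\delta/10$, agreement implies that $b_\tau=g|_\tau$ for a tuple $g$ of listed polynomials.

Discard the points where two members of one list coincide, which are at most a $\delta/10$ fraction. On the remaining points, the agreement sets of $\pi$ with the tuples $g$ are disjoint. Let $\alpha_g$ be their densities, and call $g$ *heavy* if $\alpha_g\ge\delta/10$.

If $g$ is not heavy, (C1) shows that its agreement set covers more than a $\delta/5$ fraction of $\tau$ with probability at most $100\alpha_g/(\delta^2|\mathbb F|)$. Since $\sum_g\alpha_g\le1$, these tuples contribute at most $3\delta/10$ in total.

There are at most $10/\delta$ heavy tuples. One that is not a codeword violates an identity, so it restricts to a label with probability at most $4D/|\mathbb F|$. These tuples contribute at most $\delta/10$. Let $\Lambda(\pi)$ consist of the heavy codewords. ∎

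**Lemma 3.** *Let $\theta\ge\delta/20$. Both of the following tasks have circuits of quasi-polynomial size and polylogarithmic depth, constructible in quasi-polynomial time:*

- *encoding a valid pair;*
- *given sets $L_i\subseteq\Sigma$ of size at most $1/\theta$, listing the codewords $c$ with $c_i\in L_i$ for at least a $2\theta$ fraction of $i$, together with their pairs.*

*Proof.* Sums of quasi-polynomially many terms, and efficiently computable functions of polylogarithmically many bits, have such circuits. Encoding uses only these operations and the validity circuit.

For listing we follow [21]. Try every $(z,a)\in I\times\Sigma$. For each $\xi\ne z$, find by exhaustive search the tuples of degree at most $D$ on the line through $z$ and $\xi$ that hit the sets $L_i$ on at least a $\theta$ fraction of the line. By inclusion–exclusion there are at most $2/\theta^2$. Output the value at $\xi$ of the first one that equals $a$ at $z$.

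Let $c$ be a required codeword, let $z,\xi$ be random, and take $a=c_z$. Chebyshev's inequality puts the restriction of $c$ on this list, and no other member equals $a$ at $z$, except with probability $O(D/(\theta^2|\mathbb F|))$. Hence some trial recovers $c$ on all but a $1/(10(D+1))$ fraction of the points.

At each $\xi$, interpolate from $\xi+v,\dots,\xi+(D+1)v$ and take the majority over $v\in I$. This recovers $c$ everywhere. Finally, read a pair from each candidate, check its validity, re-encode it, and check the required agreement. ∎

## 4 Building Blocks

Fix an $\epsilon$-CoE of the game being built. The teams are independent, so in a player's incentive constraints we may replace functions of the opposing team's actions by their expectations.

For an array $y=(y_i(a))_{i\in I,a\in\Sigma}$, write $y(c)=\mathbb E_i\,y_i(c_i)$. The array *favors $c$ by $\gamma$* if
$$\mathbb E_i\big[y_i(c_i)-\max_{a\ne c_i}y_i(a)\big]\ge\gamma .$$

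### 4.1 Registers

A **register** of scale $W$ is a group of teammates. It has a *point player* for each $i\in I$, who chooses a symbol $a_i$ and an effort $\ell_i$. It has a *test player* for each $\tau$, who chooses a label $b_\tau$ and an effort $\ell_\tau$. Efforts lie in $\{0,\delta,2\delta,\dots,1\}$.

An *edge* is a uniform pair $(\tau,\omega)$. On an edge, write $i=\tau(\omega)$, $b=b_\tau(\omega)$ and $A=\mathbf 1[b=a_i]$. The register's team earns
$$W\cdot\mathbb E_{\tau,\omega}\Big[-K(\ell_\tau^2+\ell_i^2)+(2K\ell_\tau\ell_i+\eta)A+\ell_\tau\,\phi_i(b)+\eta\,h_i(b)\Big].\tag{1}$$
The entries of the *reward* $\phi$ and the *hint* $h$ are sums of functions of single opposing players, and have magnitude at most $B$. Thus (1) is polymatrix.

The register's *signal* is
$$P_i(a)=\mathbb E_{\tau,\omega}\big[\ell_\tau\mathbf 1[b=a]\ \big|\ \tau(\omega)=i\big],$$
so $\sum_aP_i(a)\le1$. The reward term equals $W\,\mathbb E_i\sum_aP_i(a)\phi_i(a)$. Opposing players will read the signal through terms linear in it. We count these terms as part of $\phi$.

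Let $p_i(a)$ and $q_i(a)$ be the equilibrium expectations of $P_i(a)$ and $\ell_i\mathbf 1[a_i=a]$. The register **holds** $c$ if $p(c),q(c)\ge1-1/K$.

A player is *outside* a set $\mathcal G$ of codewords if its symbol or label is not the restriction of a member of $\mathcal G$. The *point effort outside $\mathcal G$* is $\mathbb E[\ell_i\mathbf 1[i\text{ outside }\mathcal G]]$, with expectation over the equilibrium and the edge. The *test effort outside $\mathcal G$* is defined likewise.

Let $w_0=\delta^2/(3\nu)$, where $\nu$ is the number of players in a register. Our games will satisfy the following condition for every register:

> **(R)** $\epsilon\le w_0W$, and the terms outside (1) that involve the register have total magnitude at most $w_0W$.

Under (R), if we choose one unilateral deviation for each player of the register, their expected gains in (1) sum to at most $\delta^2W$.

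**Known codewords.** For each register and each joint action in the equilibrium's support, collect the codewords that agree with $(a_i)_{i\in I}$ on at least a $\delta/10$ fraction of the points. Add the start codeword, and then add the successors of all codewords collected. Call these codewords **known**.

By Lemma 3 they can be computed from the equilibrium. If two share an index, the line is solved. *We assume from now on that known codewords have distinct indices.*

**Lemma 4.** *Let $\mathcal G$ be a set of at most two codewords.*

*(a) If $\phi(c)\le-1$ for every known $c\notin\mathcal G$, the point effort outside $\mathcal G$ is at most $K^{-8}$.*

*(b) If the point effort outside $\mathcal G$ is at most $K^{-6}$, the test effort outside $\mathcal G$ is at most $B^{-2}$.*

*(c) If the point effort outside $\{c\}$ is at most $K^{-6}$, $\phi(c)\ge1$, and $h$ favors $c$ by $3$, the register holds $c$.*

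*Proof.* Rescale so that $W=1$. Write $\phi_\tau(b_\tau)=\mathbb E_\omega\phi_i(b)$. This depends only on the test player's own label, so its deviation may depend on it.

**(a)** Call a test player outside $\mathcal G$ *losing* if $\phi_\tau(b_\tau)\le-1/2$, and *stray* otherwise.

Fix a joint action in the support, with word $\pi=(a_i)$. Each $c\in\Lambda(\pi)\setminus\mathcal G$ is known. By (C1), it has $\phi_\tau(c|_\tau)>-1/2$ for at most a $4B^2\delta^2$ fraction of the tests. Together with (C4), this gives
$$\Pr[A=1,\ \tau\text{ stray}]\le\delta+40B^2\delta\le41B^2\delta.\tag{2}$$

Put $\alpha=\ell_\tau\mathbf 1[\tau\text{ losing}]$ and $\beta=\ell_i\mathbf 1[i\text{ outside }\mathcal G]$. Let each test player lower its effort by $\delta$ with probability $\alpha$, and each point player with probability $\beta$. Summing the gains and dividing by $\delta$ gives
$$\mathbb E\big[2K(\alpha^2+\beta^2)-2KA(\alpha\ell_i+\beta\ell_\tau)-\alpha\phi_\tau(b_\tau)-K\delta(\alpha+\beta)\big]\le\delta .$$

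We have $A\alpha\ell_i\le\alpha\beta$ unless a label outside $\mathcal G$ agrees on the edge with a member of $\mathcal G$. By (C2), this has probability at most $2\delta$. We have $A\beta\ell_\tau\le\alpha\beta$ unless the event in (2) occurs. Therefore
$$2K\,\mathbb E(\alpha-\beta)^2+\tfrac12\mathbb E\alpha\le100KB^2\delta\le K^{-18},$$
and $\mathbb E\beta\le\mathbb E\alpha+\sqrt{\mathbb E(\alpha-\beta)^2}\le K^{-8}$.

**(b)** By (C2), $\mathbb E[A\ell_i\mathbf 1[\tau\text{ outside }\mathcal G]]\le K^{-6}+2\delta$. Let each test player outside $\mathcal G$ drop its effort to zero. Then
$$K\,\mathbb E\big[\ell_\tau^2\mathbf 1[\tau\text{ outside }\mathcal G]\big]\le B+2K(K^{-6}+2\delta)+\delta^2\le2B .$$
So the test effort outside $\mathcal G$ is at most $\sqrt{2B/K}\le B^{-2}$.

**(c)** Call a player *wrong* if it is outside $\{c\}$, and *right* otherwise. Call $\tau$ *typical* if $\phi_\tau(c|_\tau)\ge1/2$ and the average of $h_i(c_i)-\max_{a\ne c_i}h_i(a)$ over $\tau$ is at least $5/2$. By (C1), at most a $\delta$ fraction of the tests are atypical.

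First let each wrong test player switch to $(c|_\tau,0)$. Use (C2) and the inequality $K\ell^2-B\ell\ge-B^2/(4K)$. A typical one gains at least
$$\eta\big(\tfrac52-2B\delta-1\big)-\frac{B^2}{4K}-2K\,\mathbb E_\omega[A\ell_i]\ \ge\ \eta-2K\,\mathbb E_\omega[A\ell_i]$$
on average over its edges. For an atypical one the bound is smaller by at most $1$. Hence
$$\eta\Pr[\tau\text{ wrong}]\le2K(K^{-6}+\delta)+\delta+\delta^2,$$
so $\Pr[\tau\text{ wrong}]\le3K^{-9/2}$.

Next let each wrong point player switch to $(c_i,0)$. This gives
$$\eta\big(\Pr[i\text{ wrong}]-2\Pr[\tau\text{ wrong}]\big)\le2K\cdot K^{-6}+\delta^2,$$
so $\Pr[i\text{ wrong}]\le9K^{-9/2}$.

Finally, let each right player with effort $\ell$ raise it by $\delta$ with probability $1-\ell$, and divide the gains by $\delta$. Apart from the reward, an edge with two right endpoints contributes at least $2K(\ell_\tau-\ell_i)^2-2K\delta$. Any other edge contributes at least $-2K$. The reward contributes at least $(1-\ell_\tau)/2$ for a typical right test, and at least $-B$ for an atypical one. Thus
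$$2K\,\mathbb E\big[(\ell_\tau-\ell_i)^2\mathbf 1[\text{both right}]\big]+\tfrac12\mathbb E\big[(1-\ell_\tau)\mathbf 1[\tau\text{ right}]\big]\le25K^{-7/2}.$$
It follows that $p(c)\ge1-O(K^{-7/2})$ and $q(c)\ge1-O(K^{-9/4})$. ∎

**Remark.** In part (c), a hint of strength $\eta W$ forces the register to produce a signal that can be read at strength $W$. This gain is what lets low-weight parts of the game control high-weight parts.

### 4.2 Controllers

A **gate** is a player with actions $\{0,1\}$ that shares no term with a teammate. Its expected utility is affine in its action, with a slope $\sigma$ that does not depend on its recommendation. It therefore takes the worse action with probability at most $\epsilon/|\sigma|$. A gate *shows* a bit if it plays that bit with probability at least $0.99$.

Let $q_1,\dots,q_M$ be expectations of $[0,1]$-valued functions of single players' actions, with thresholds $\theta_1,\dots,\theta_M\in(0,1]$. A **reading** is any $r\in\{0,1\}^M$ with $r_k=1$ whenever $q_k\ge2\theta_k$ and $r_k=0$ whenever $q_k\le\theta_k$.

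**Lemma 5.** *Let a circuit on readings have polylogarithmic depth, and let its size, $M$ and all $1/\theta_k$ be quasi-polynomial. There is $\rho=2^{-\operatorname{polylog}n}$ with the following property. For every $w>0$ one can add quasi-polynomially many gates, with terms of total magnitude at most $w$ and with output gates on any chosen teams. Suppose that $\epsilon\le\rho w$ and that the other terms involving each output gate have total magnitude at most $\rho w$. Then every output bit that is the same for all readings is shown by its gate.*

We call this a **controller** of weight $w$.

*Proof.* Make $10M$ copies of the circuit. Copy $s$ compares $q_k$ with $\theta_k(1+s/(11M))$. Put $\gamma=\min_k\theta_k/(40M)$. For each $k$, at most one copy has its threshold within $\gamma$ of $q_k$. So at least $9M$ copies have no such threshold. Call them *safe*. The comparisons of each safe copy form a reading. Combine the copies by taking the majority of each output bit.

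Implement each operation by a gate $z$ whose team earns a positive weight times $z$ times an affine function of its inputs. The functions are:

- the input minus the threshold, for a comparison;
- $3/2-z'-z''$, for NAND;
- $z'-1/2$, for the identity;
- the average minus $1/2$, for a majority.

Insert identities so that the inputs of each gate belong to the opposing team.

Suppose there are $Q$ gates in $R$ layers. Give layer $k$ the weight $w\lambda^k$, where $\lambda=\gamma/(10Q)$, and set $\rho=\gamma\lambda^R/1000$. The terms of all layers after $k$ have total magnitude at most $2Qw\lambda^{k+1}=\gamma w\lambda^k/5$.

By induction, a gate in layer $k$ of a safe copy has a slope of the correct sign and of magnitude at least $\gamma w\lambda^k/2$. So it shows the correct bit. If all readings give the same output bit, the same argument applies to its majority gate and to any identity after it. ∎

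### 4.3 Amplifiers

An **amplifier** of scale $W$ and length $L$ has registers $R_1,\dots,R_L$ on one team, where $R_k$ has scale $2^{k-L}W$. Its inputs are a *context* array $y$ and a *trigger* array $y^0$, whose entries are opposing gates or constants.

Register $R_k$ is given the reward $10y-5$ and the hint $4y^{k-1}$. For $1\le k<L$, each $y^k_i(a)$ is a new opposing gate, whose team earns
$$\frac{2^{k-L}W}{|I|}\;y^k_i(a)\,\big(P_i(a)-\tfrac12\big),$$
where $P$ is the signal of $R_k$. These terms add $-y^k$ to the reward of $R_k$. The *output register* $R_L$ may receive a further reward $\psi$.

A context gate used at a single point $i$ enters amplifier terms whose sum has magnitude at most $20W/|I|$. For a trigger gate the bound is $2^{1-L}W$.

The amplifier is **tuned to $t$** if every known codeword $c$ satisfies:

- $y(c)\ge0.9$ and $\psi(c)\ge-1$, if $c$ has index $t$;
- $y(c)\le0.1$ and $\psi(c)\le1$, otherwise.

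**Lemma 6.** *Let the amplifier be tuned to $t$, and let $\mathcal G$ be the set of known codewords of index $t$. The point effort of $R_L$ outside $\mathcal G$ is at most $K^{-8}$. If $\mathcal G=\{c\}$ and the trigger favors $c$ by $0.9$, then $R_L$ holds $c$.*

*Proof.* In every $R_k$, the total reward is at least $3$ on $\mathcal G$ and at most $-3$ on the other known codewords. So Lemma 4(a) applies to every $R_k$.

If $y^{k-1}$ favors $c$ by $0.9$, then $R_k$ holds $c$ by Lemma 4(c). Then $p_i(c_i)\ge2/3$ at all but a $3/K$ fraction of the points. At such a point, for $k<L$, the gate $y^k_i(a)$ has a slope of magnitude at least $(1/6-8\eta)2^{k-L}W/|I|$. Here $8\eta$ accounts for the hint that it gives to $R_{k+1}$. The gate shows $\mathbf 1[a=c_i]$, so $y^k$ favors $c$ by $0.9$. The claim follows by induction. ∎

## 5 Computational Complexity of CoE

### 5.1 Forcing the End of the Line

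Both reductions use $d$ amplifiers, one for each bit of the index, with output registers $S_1,\dots,S_d$. Call $S_j$ **on** if it holds a codeword, and **off** if its total point effort is at most $K^{-6}$.

A *$\theta$-scan* of a register reads all $q_i(a)$ with threshold $\theta$, and applies Lemma 3 to the sets of symbols read as $1$. These sets have size at most $1/\theta$. In every reading, the scan finds all codewords with $q(c)\ge4\theta$, and only codewords with $q(c)\ge2\theta^2$.

Let $s_j=1$ if the $\frac18$-scan of $S_j$ finds a codeword, and $s_j=0$ otherwise. If $S_j$ is on or off, then $s_j$ says which, in every reading. Put
$$t_j=\sum_{k\le j}s_k2^{d-k},\qquad t_j^+=t_{j-1}+2^{d-j}.$$

The **trigger controller** computes these numbers and forms a *pool*. The pool contains the start codeword, the results of $K^{-7}$-scans of a set of registers that includes all $S_j$, and the successors of these codewords. The controller sets the trigger of amplifier $j$ to $\mathbf 1[a=c_i]$, where $c$ is the first pool member of index $t_j^+$. If there is none, it sets the trigger to zero. By Lemma 3 and the depth bound on successors, this circuit meets the requirements of Lemma 5.

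Since $2K^{-14}\ge\delta/10$, every pool member is known, in every reading.

**Lemma 7.** *Assume (R) and the weight conditions of Lemma 5. Suppose that each of $S_1,\dots,S_{j-1}$ is on or off, and that amplifier $j$ is tuned to $t_j^+$. Then one of the following holds.*

1. *$S_j$ holds the known codeword of index $t_j^+$.*
2. *$S_j$ is off, and that codeword, if it exists, has $q(c)<4K^{-7}$ in every scanned register.*

*If the supposition holds for all $j$, some known codeword has index $2^d-1$.*

*Proof.* Suppose a codeword $c$ of index $t_j^+$ lies in the pool in every reading. It is the only known codeword of that index, so the trigger shows $\mathbf 1[a=c_i]$. By Lemma 6, $S_j$ holds $c$.

This applies whenever $q(c)\ge4K^{-7}$ in a scanned register. If there is no such codeword, Lemma 6 bounds the total point effort of $S_j$ by $K^{-8}+4K^{-7}\le K^{-6}$. This proves the dichotomy.

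For the last claim, a codeword of index $t_d$ is the start codeword or is held by the last register that is on. Suppose some register is off, and let $S_j$ be the last such register. Then $t_d+1=t_j^+$. The successor of that codeword has this index and lies in the pool in every reading. So $S_j$ is on, a contradiction. Hence all registers are on and $t_d=2^d-1$. ∎

### 5.2 A Single Adversary

**Theorem 1.** *Under quasi-polynomial-time reductions, it is UEOPL-hard to find a $2^{-|G|}$-CoE of a zero-sum polymatrix adversarial team game $G$ with identical team utilities in $[-1,1]$. In particular, the same holds for an exact CoE.*

*Proof.* We first allow Team 2 to contain many gates, and then merge them.

**Construction.** Put all amplifiers on Team 1, with $\psi=0$. The context of amplifier $j$ is the output of a controller that scans $S_1,\dots,S_{j-1}$ and computes
$$y_i(a)=\mathbf 1\big[\operatorname{nm}(a)=N_{t_j^+}(i)\big].$$
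For $j=1$ this array is constant.

Choose one $\rho$ that works for all controllers. Give amplifier $j$ the scale $W_j=(\rho w_0/(100d))^j$, and give its context controller the weight $w_0W_{j-1}/(2d)$. Give the trigger controller the weight $w=w_0W_d/2$. Let all amplifiers have the least length $L$ with $2^{1-L}\le\rho w$, and put $\epsilon=w_02^{1-L}W_d$.

The controllers that read $S_j$ have total weight at most $w_0W_j$, so (R) holds. Each context gate enters amplifier terms of magnitude at most $20W_j\le\rho w_0W_{j-1}/(2d)$. For each trigger gate the bound is $2^{1-L}\le\rho w$. So Lemma 5 applies to every controller. Moreover, $L$ and $\log(1/\epsilon)$ are polynomial in $n$, so the game has quasi-polynomial size.

If each of $S_1,\dots,S_{j-1}$ is on or off, then $t_j^+$ is the same in all readings. By Lemma 5 and (C3), amplifier $j$ is tuned to $t_j^+$. Induction with Lemma 7 shows that every $\epsilon$-CoE solves the line.

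**Merging the gates.** Team 2 consists of gates $z_1,\dots,z_M$. Hence
$$u=u_0(\mathbf a)+\sum_{k=1}^Mz_ku_k(\mathbf a),$$
where $\mathbf a$ is Team 1's joint action and each $u_k$ with $k\ge1$ is a sum of single-player terms. Let $U\ge1$ bound all $|u_k|$. Put $\epsilon'=\epsilon/3$ and $Z=6M^3U^2/\epsilon'$.

Replace the gates by one adversary who chooses $(k,z)\in[M]\times\{0,1\}$. Add a teammate who chooses a guess $g\in[M]$. The new utility is
$$u'=u_0(\mathbf a)+Mz\,u_k(\mathbf a)+Z\,\mathbf 1[g=k],$$
which is polymatrix.

Take an $\epsilon'$-CoE, and let $\pi_k$ be the probability of $k$. The guesser can choose the most likely $k$. The adversary can choose the least likely guess, together with $z=0$. These deviations give
$$Z\max_k\pi_k\le Z\Pr[g=k]+\epsilon'\le Z/M+MU+2\epsilon'.$$
It follows that $\sum_k|M\pi_k-1|\le6M^3U/Z=\epsilon'/U$.

Now let gate $k$ play $1$ with probability $\Pr[z=1\mid k]$. Apart from the guessing term, the expected utility of each $\mathbf a$ changes by at most $\epsilon'$. So each original teammate gains at most $3\epsilon'$ by deviating. The adversary can imitate a deviation of gate $k$, with its gain multiplied by $M\pi_k\ge1/2$. So each gate gains at most $2\epsilon'$. We have obtained an $\epsilon$-CoE of the first game.

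After scaling $u'$ into $[-1,1]$, the required accuracy is $2^{-\operatorname{poly}(n)}\ge2^{-|G|}$. ∎

### 5.3 Two Teams

In Theorem 1, each context controller is much weaker than the registers it reads, so the scales decrease exponentially in $d$. With two teams, registers can pass the context along at an additive cost per bit.

**Theorem 2.** *Fix $\gamma>0$. Under quasi-polynomial-time reductions, it is UEOPL-hard to find a $|G|^{-\gamma}$-CoE of a two-team zero-sum polymatrix game $G$ with identical utilities in $[-1,1]$ within each team.*

*Proof.* **Construction.** Add registers $M_1,\dots,M_d$ of scale $1$ on alternating teams. Amplifier $j$ has scale $1$ and belongs to the team opposing $M_j$.

Let $P^j$ and $\tilde P^j$ be the signals of $M_j$ and $S_j$, with expectations $p^j$ and $\tilde p^j$. Let $P^0$ be the constant indicator array of the start codeword, which we say $M_0$ holds. Write $P_i\langle X\rangle$ for the sum of $P_i(a)$ over symbols with names in $X$, and put $\Gamma_j=210(d+1-j)$.

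With $v=\operatorname{nm}(a)$ and $\Delta=\Delta_j(i)$, give $M_j$ the reward
$$\Gamma_j\,P^{j-1}_i\langle v,\,v-\Delta\rangle-2-2\Gamma_1\,\tilde P^j_i\langle v+\Delta\rangle\tag{3}$$
and the hint
$$4P^{j-1}_i(a)+10\tilde P^j_i(a).$$
We call the last term of (3) the *penalty*.

The context of amplifier $j$ is $y_i(a)=z_{i,v-\Delta}$. Here the $z_{i,v}$ are new gates on the team of $M_j$, and that team earns
$$\frac{200}{|I|}\,z_{i,v}\big(P^{j-1}_i\langle v\rangle-\tfrac12\big).$$

The trigger controller has weight $w_0$ and scans all $S_j$ and $M_j$. Take the least $L$ with $2^{1-L}\le\rho w_0$, and put $\epsilon=w_02^{1-L}$. Then (R) and the conditions of Lemma 5 hold, and $1/\epsilon$ is quasi-polynomial.

Because the game is zero-sum, these terms also affect the registers being read. The terms that read $M_j$ for bit $j+1$ add to its reward an array with entries in $[-\Gamma_{j+1}-201,\,0]$. The register $S_j$ receives the further reward
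$$\psi_i(a)=2\Gamma_1\,P^j_i\langle v-\Delta\rangle-e_i(a),\qquad 0\le e_i(a)\le10\eta .$$
All total rewards have magnitude at most $B$.

We prove by induction that amplifier $j$ is tuned to $t_j^+$, that $S_j$ is on or off, and that $M_j$ holds the known codeword of index $t_j$. Suppose $M_{j-1}$ holds $c$, of index $t=t_{j-1}$. Write $t^+=t_j^+$, so that $N_{t^+}=N_t+\Delta_j$. Let $c^+$ be the known codeword of index $t^+$, if it exists.

**Step 1: $M_j$ is confined to $c$ and $c^+$.** Let $t'\notin\{t,t^+\}$. By (C3), each of $N_{t'}$ and $N_{t'}-\Delta_j$ agrees with $N_t$ on at most a $\delta$ fraction of the points. A codeword of index $t'$ therefore has reward at most $\Gamma_j(1/K+2\delta)-2\le-1$ in $M_j$.

By Lemma 4(a,b), the point and test efforts of $M_j$ outside $\{c,c^+\}$ are at most $K^{-8}$ and $B^{-2}$. Before the penalty, each of $c$ and $c^+$ has reward at least
$$\Gamma_j(1-1/K)-2-\Gamma_{j+1}-201\ge6.\tag{4}$$

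**Step 2: amplifier $j$ is tuned to $t^+$.** At all but a $3/K$ fraction of the points, $p^{j-1}_i(c_i)\ge2/3$. There the gate $z_{i,v}$ has a slope of magnitude at least $(200/6-20)/|I|$, and it shows $\mathbf 1[v=N_t(i)]$. With (C3), this gives the required bounds on $y$.

Clearly $\psi\ge-1$. For $t'\ne t^+$, the function $N_{t'}-\Delta_j$ differs from each of $N_t$ and $N_{t^+}$ by a nontrivial combination of the $\Delta_k$. In the second case, the coefficient of $\Delta_j$ is $t'[j]-2\ne0$. By Step 1, a codeword of index $t'$ has $\psi\le2\Gamma_1(B^{-2}+2\delta)\le1$.

Lemma 7 now leaves two cases.

**Case 1: $S_j$ holds $c^+$.** The penalty on $c$ is at least $2\Gamma_1(1-1/K)\ge\Gamma_j$, so $c$ has reward at most $-2$ in $M_j$. Lemma 4(a) therefore applies with $\mathcal G=\{c^+\}$.

The penalty on $c^+$ is at most $2\Gamma_1(1/K+\delta)\le1$, so by (4) its reward is at least $5$. The hint favors $c^+$ by $10(1-2/K)-4\ge3$. By Lemma 4(c), $M_j$ holds $c^+$.

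**Case 2: $S_j$ is off.** By Lemma 7 and Step 1, the point effort of $M_j$ outside $\{c\}$ is at most $K^{-8}+4K^{-7}\le K^{-6}$.

By Lemma 4(b) with $\mathcal G=\emptyset$, the total test effort of $S_j$ is at most $B^{-2}$. So the penalty on $c$ is at most $1$, and by (4) its reward is at least $5$. The hint favors $c$ by $4(1-2/K)-10B^{-2}\ge3$. By Lemma 4(c), $M_j$ holds $c$.

This completes the induction. By Lemma 7, every $\epsilon$-CoE solves the line.

Scaling $u$ into $[-1,1]$ costs a quasi-polynomial factor in accuracy. Finally, add dummy players until $|G|^{-\gamma}$ is below the required accuracy. The size remains quasi-polynomial. ∎

### 5.4 Extensive-Form Games

Consider extensive-form games in which each player observes a private type and moves once. Each team's mediator draws an action for every type of each member, and reveals only the action for the realized type. Obedience is then the extensive-form CE condition [22].

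**Corollary 1.** *With these constraints, Theorem 1 holds for extensive-form games with two teammates and one adversary. Theorem 2 holds for extensive-form games with two teams of two.*

*Proof.* In both constructions, a term shared by teammates joins a point player to a test player. In each team with several members, make the test players the types of one new player. Make the remaining members the types of a second new player.

Chance draws the types independently and uniformly. The payoff is the sum of the terms among the drawn types, each divided by the probability that its types are drawn. The expected payoff of a pure strategy profile is then the original utility. A deviation at one type is exactly a deviation of the corresponding original player. Size and payoff range grow polynomially, and we rescale and pad as before. ∎

## 6 Discussion

### 6.1 Relationship to Nash Equilibrium Hardness

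Finding an NE is CLS-complete against one adversary [2, 7]. Between two teams it is PPAD-complete, even in polymatrix games at inverse-polynomial accuracy [3, 11], building on [9].

These results do not give hardness of CoE. Every CTME is a CoE, and the ellipsoid method finds a CTME whenever each team's joint best response is tractable. A reduction must therefore hide a hard optimization problem inside a team, and must also control every way in which the mediator can correlate that team. Registers do both.

The PPAD-hardness of CoE in [24] embeds a general-sum game by giving teammates different utilities, which our setting excludes.

### 6.2 Relationship to Other Hardness Results for CE

CE is PPAD-hard with coupled constraints [10], in games with polytopes as strategy sets [1], and when recommendations must have no informational value [4]. Our games have explicit action sets, ordinary obedience constraints and only two opposing objectives. The only added requirement is independence between the two sides.

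### 6.3 Sources of the Techniques

Indexed lines are a total version of the verifiable lines of [12]. Lemmas 2 and 3 assemble standard tools: curves through query points [5], linearization [20], low-degree testing and its list form [6, 17], and local list decoding [21]. Proof systems with one canonical proof per witness are studied in [15].

Shifted copies of a circuit and the merging of players come from [13, 14]. Rapidly decreasing weights are used for potential games in [7]. Treating players as types is standard; see, for example, [4].

To our knowledge, the registers, the amplifiers and the two-team construction of Section 5.3 are new.

### 6.4 Future Work

(i) **Polynomial-time reductions.** Ours are quasi-polynomial because points and labels have polylogarithmically many bits. We do not know whether this loss can be removed.

(ii) **Completeness.** Approximate CoE lies in CLS against one adversary [2], and in PPAD between two teams, because every NE is a CoE. We do not close the gap between these classes and UEOPL.

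(iii) **Coarse CoE.** Lemma 4 uses deviations that depend on the recommendation, so our proofs do not cover the coarse variant of [24].

## 7 Conclusion

In zero-sum polymatrix team games with identical utilities, a shared mediator permits exact equilibrium computation in polynomial time. Keeping the opponent outside the mediator removes this guarantee. Unless UEOPL has quasi-polynomial-time algorithms, there is no polynomial-time exact algorithm against one adversary, and no fully polynomial-time approximation scheme against a second team.
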